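\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theo}{Theorem}
\newtheorem{problem}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Asynchronous Approximate Consensus in Minimum Time and Its Worst-Case Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how quickly, and with how few communication instants, single-integrator agents with bounded inputs can bring all their local disagreements below a bound $\alpha$. The graph is fixed, undirected, connected and unknown to the agents. They communicate without delay at self-scheduled instants and apply pre-planned inputs in between. Let $T^*$ be the minimum consensus time under continuous communication, and let $D$ be the initial spread in units of $\alpha$. Sawant, Chakraborty and Pal met the deadline $2T^*$ with a protocol whose worst-case cost exceeds $2D$ instants per edge. We give a closed form protocol that meets the deadline $T^*$, the smallest that can be guaranteed on all graphs. For deadlines $\gamma T^*$ with $\gamma\ge2$, a second protocol uses at most $D+3$ instants per edge, while every deterministic protocol without agent labels has worst-case cost at least $D$. In particular, the optimality claimed for the earlier protocol does not hold. For $1\le\gamma<2$, the cost per edge of the first protocol is at most $D$ plus a term that grows arbitrarily slowly with the maximum degree. No protocol in the same class can keep this term bounded.
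\end{abstract}

\begin{IEEEkeywords}
Consensus, communication cost, time-optimal control, asynchronous communication.
\end{IEEEkeywords}

\section{Introduction}
Vehicle teams, sensor networks and other multi-agent systems (MASs) often have to bring their states into agreement before a deadline. Their actuators are limited, and every transmission consumes energy and channel capacity. A designer therefore needs to know which deadlines can be met by communicating only at isolated instants, and how many such instants are required.

For single integrators with bounded inputs and continuous communication, a signum feedback reaches consensus in the minimum time $T^*$, which is half the initial spread divided by the input bound \cite{Cortes}, \cite[Sec.~II-F]{SCP}. Event-triggered and self-triggered protocols remove the need for continuous communication; see \cite{Dimarogonas} and the survey \cite{Survey}. De Persis and Frasca \cite{DPF} bound the time and the number of updates that a self-triggered ternary controller needs to make the local disagreements small. Their bounds grow with the sum of the squared initial differences over all edges. The amortized midpoint algorithm of Charron-Bost, F\"ugger and Nowak \cite{CFN} relays the largest and smallest values seen so far. It uses a bound on the number of agents, and its running time grows with that bound.

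The closest work is that of Sawant, Chakraborty and Pal \cite{SCP}, who posed the problem considered here. They ask for the least number of update instants with which all local disagreements can be kept below $\alpha$ after a given deadline, on every connected graph. Their Protocol~I meets the deadline $2T^*$, and the factor $2$ is tight for it. Its slowed version, Protocol~II, meets the later deadlines. Both are stated to minimize communication \cite[Thms.~14--16]{SCP}. The deadline $T^*$ is stated there to be infeasible, and the deadlines between $T^*$ and $2T^*$ are not treated.

We show that the deadline can be halved, and so can the leading term of the worst-case cost. Let $D$ be the initial spread in units of $\alpha$, let the deadline be $\gamma T^*$, and count update instants per edge of the graph. All lower bounds on communication below concern deterministic self-triggered protocols that do not use agent labels. This class contains Protocols~I and~II as well as ours. The contributions are the following.
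\begin{enumerate}
\item The problem is feasible exactly when $\gamma\ge1$. Our Protocol~A meets the deadline $T^*$ without any global information (Lemma~\ref{lem:infeasible} and Theorem~\ref{thm:A}).
\item For $\gamma\ge2$, the least worst-case cost over all graphs lies between $D$ and $D+3$, and our Protocol~B meets the upper bound (Theorem~\ref{thm:optB}). The worst-case cost of Protocols~I and~II exceeds $2D$, so Theorems~14 and~16 of \cite{SCP} do not hold as stated (Example~\ref{ex:cycle}).
\item For $1\le\gamma<2$, the cost of Protocol~A is at most $D$ plus an arbitrarily slowly growing function of the maximum degree (Theorem~\ref{thm:optA}). In this range no protocol has a cost that is bounded over all graphs (Theorem~\ref{thm:unbounded}). Thus $\gamma=2$ is a sharp threshold.
\item With the minimum inter-update durations of Protocol~I and input bound $\beta$, the best consensus time that can be guaranteed in this class is exactly $\min\{2T^*,T^*+\alpha/(2\beta)\}$ (Theorems~\ref{thm:B} and~\ref{thm:dwell}).
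\end{enumerate}

Our protocols keep one idea of \cite{SCP}: an agent steers towards the sampled average of its neighbours, and samples at a rate proportional to its degree. We confine this target to a \emph{corridor} obtained by averaging relayed extreme values over time. Relaying extreme values is standard \cite{CFN}, and so is announcing future motion to neighbours \cite{Team}. The new step is the design of corridors that can be tracked with bounded inputs and that stay compatible between agents with very different update rates. The price is a longer message than in \cite{SCP}, and an input that is planned at each update but need not be constant until the next. The lower bounds use indistinguishability arguments of the kind introduced in \cite{Angluin}, \cite{Linial}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:A} defines Protocol~A, and Sections~\ref{sec:consA} and~\ref{sec:optA} treat its consensus time and its cost. Section~\ref{sec:B} does the same for Protocol~B. Section~\ref{sec:numerical} compares the protocols with those of \cite{SCP}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

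\section{Preliminaries and Problem Formulation}\label{sec:problem}
\subsection{Graphs and system description}
Let $G=(V,E)$ be a fixed, simple, connected, undirected graph with $n\ge2$ nodes. Each edge is counted once, so $n\le2|E|$. Node $i$ has the set of neighbours $S_i$ and the degree $n_i=|S_i|$. It represents an agent $a_i$ with dynamics
\begin{equation}\label{MAS}
\dot x_i(t)=u_i(t),\qquad |u_i(t)|\le\beta,
\end{equation}
where $x_i(t)\in\mathbb R$. As in \cite{SCP}, every measurable input within this bound is admissible. We write $X=[x_1,\dots,x_n]$, and denote the smallest and largest entries of $X(0)$ by $x^{min}$ and $x^{max}$.

\subsection{Consensus}
The \emph{local disagreement} of $a_i$ is $z_i=\sum_{j\in S_i}(x_i-x_j)$.
\begin{definition}
Given $\alpha>0$, MAS \eqref{MAS} achieves $\alpha$-consensus within time $T$ if $|z_i(t)|\le\alpha$ for all $i$ and all $t\ge T$.
\end{definition}
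Define
\[
D:=\frac{x^{max}-x^{min}}{\alpha},\qquad T^*:=\frac{x^{max}-x^{min}}{2\beta}.
\]
From now on, states are measured in units of $\alpha$ and time in units of $\alpha/\beta$. Hence
\[
\alpha=\beta=1,\qquad T^*=D/2.
\]
We also put $h_i:=1/n_i$. This is the shortest inter-update duration of $a_i$ under Protocol~I.

\subsection{Communication model}
Agent $a_i$ communicates at update instants $0=t_i^1<t_i^2<\cdots$, finitely many of which lie in any bounded interval. At $t=0$ it learns the initial state and the degree of each neighbour. At a later update instant it reads one record per neighbour, consisting of the current state of that neighbour and the messages which it broadcast strictly earlier. Between its update instants, $a_i$ reads nothing. This is the timing used in \cite[Sec.~III]{SCP}.

\begin{definition}\label{def:protocol}
A protocol is a deterministic rule, common to all agents, which at each update instant selects a message to broadcast, the next update instant (possibly $\infty$), and the input until then. The rule may use the elapsed time, the agent's own state and everything it has read. It does not use agent labels, and the records of the neighbours form an unordered collection.
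\end{definition}

Let $C_i(t)$ be the number of update instants of $a_i$ in $[0,t]$, and let $C_{MAS}(t):=\sum_iC_i(t)$.

A protocol can be slowed down. If $\vartheta$ is an increasing $1$-Lipschitz bijection of $[0,\infty)$, then running the protocol \emph{on the clock} $\vartheta(t)$ gives a protocol with admissible trajectories $x_i(\vartheta(t))$ and costs $C_i(\vartheta(t))$.

\subsection{Problem formulation}
A protocol $Q$ is \emph{$\gamma$-feasible} if it achieves $\alpha$-consensus within time $\gamma T^*$ for every connected graph and every $X(0)$. This is the constraint of \cite[Problem~3]{SCP}. Since the agents know neither $G$ nor $X(0)$, we compare protocols by their worst case. For $D>0$, put
\[
J_Q(D,\Delta):=\sup\frac{C_{MAS}(\gamma T^*)}{|E|}.
\]
The supremum is over connected graphs of maximum degree at most $\Delta$ and initial conditions of spread $D$. The value $\Delta=\infty$ means that the degrees are unrestricted.

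\begin{problem}\label{prob}
Find the values of $\gamma$ for which $\gamma$-feasible protocols exist. For these values, determine $J^*_\gamma(D,\Delta):=\inf_QJ_Q(D,\Delta)$, where $Q$ ranges over the $\gamma$-feasible protocols.
\end{problem}

\subsection{Choosing the deadline}
\begin{lemma}\label{lem:infeasible}
No protocol is $\gamma$-feasible for $\gamma<1$.
\end{lemma}
\begin{proof}
On the complete graph, $z_i-z_j=n(x_i-x_j)$. Thus $\alpha$-consensus within time $T$ forces $D-2T\le2/n$. Let $n\to\infty$.
\end{proof}

\section{Protocol A: For the Deadline $T^*$}\label{sec:A}
The protocol has three elements. The first two will be reused in Protocol~B.

\subsection{Relaying the extreme values}
Put $M_i(0)=m_i(0)=x_i(0)$. For $t\in(t_i^k,t_i^{k+1}]$, let
\begin{equation}\label{extrema}
M_i(t):=\max_{j\in S_i\cup\{i\}}M_j(t_i^k),\quad
m_i(t):=\min_{j\in S_i\cup\{i\}}m_j(t_i^k).
\end{equation}
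Agent $a_i$ computes and broadcasts these two numbers at $t_i^k$. The functions are left-continuous, so for $t_i^k>0$ only strictly earlier broadcasts are used. Define also
\[
I_i(t):=\Big[\frac{x_i(0)+m_i(t)}2,\ \frac{x_i(0)+M_i(t)}2\Big].
\]
This interval contains $x_i(0)$ and grows with $t$. Its length $\delta_i(t)$ is at most $D/2$.

\subsection{Computation of the control input}
The corridor $[y_i^-,y_i^+]$ of $a_i$ is built from two step functions $p_i^\pm$, a window length $r(t)$ and a margin $\rho_i(t)$, which are specified below. For $t>0$, let
\begin{equation}\label{corridor}
y_i^\pm(t):=x_i(0)+\frac{\int_0^{r(t)}\big(p_i^\pm(s)-x_i(0)\big)\,ds}{\max\{r(t),\delta_i(t)\}}\pm\rho_i(t).
\end{equation}
At $t_i^k$, agent $a_i$ computes $w_i^k:=\frac1{n_i}\sum_{j\in S_i}x_j(t_i^k)$. With $\med$ denoting the median, it plans for $t\in(t_i^k,t_i^{k+1}]$ the target and the trajectory
\begin{align}
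q_i(t)&:=\med\{y_i^-(t),\,w_i^k,\,y_i^+(t)\},\label{target}\\
x_i(t)&:=\med\{x_i(t_i^k)-(t-t_i^k),\ q_i(t),\nonumber\\
&\hspace{3.2cm}x_i(t_i^k)+(t-t_i^k)\}.\label{motion}
\end{align}
It applies $u_i=\dot x_i$. The plan is described by finitely many real numbers. If states cannot be sensed directly, $a_i$ adds these numbers to its message, and its neighbours reconstruct $x_i$ from them.

\subsection{Update instants and corridor}
Fix numbers $e_{-1}=2$, $e_0=1$ and $0<e_{k+1}\le e_k/2$ for $k\ge0$. Let $\Phi(0)=0$ and $\Phi(e_{k-1})=e_k$ for $k\ge0$. Let $\Phi$ be affine between these points, and let $\Phi(s)=s-1$ for $s\ge2$. All slopes lie in $(0,1]$. Hence $\Phi$ is strictly increasing and $1$-Lipschitz, and $\Phi(s)\ge s-1$. Put
\[
\kappa(d):=\#\{k\ge0:e_k>1/d\},\qquad \hat n_i:=\max_{j\in S_i\cup\{i\}}n_j .
\]
The simplest choice, $e_k=2^{-k}$, gives $\Phi(s)=\max\{s/2,s-1\}$ and $\kappa(d)=\lceil\log_2d\rceil$.

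In Protocol~A, the set of update instants of $a_i$ is
\begin{equation}\label{scheduleA}
\{\Phi(kh_i):k=0,1,\dots\}\cup\{e_k:1\le k\le\kappa(\hat n_i)\}.
\end{equation}
The corridor is given by $r(t)=t$, $\rho_i=0$ and
\begin{equation}\label{signalsA}
\begin{aligned}
p_i^+(s)&:=\tfrac12\big(M_i(s)+m_i(\psi_i(s))\big),\\
p_i^-(s)&:=\tfrac12\big(M_i(\psi_i(s))+m_i(s)\big),
\end{aligned}
\end{equation}
where $\psi_i(s):=\min\{s,\Phi(s+h_i)\}$. For a deadline $\gamma T^*$ with $\gamma>1$, the protocol is run on the clock $t/\gamma$.

\begin{remark}
For large $s$ we have $\psi_i(s)=s-(1-h_i)$. An agent of high degree therefore moves one side of its corridor as soon as it hears of a new extreme value, and moves the other side later. In the meantime it is free to stay close to slower neighbours which have not yet heard of that value.
\end{remark}

\section{$\alpha$-Consensus under Protocol A}\label{sec:consA}
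\subsection{A sufficient condition on corridors}
We use the following properties of the data in \eqref{corridor}.
\begin{itemize}
\item[(H1)] $t_i^{k+1}-t_i^k\le h_i$ for all $i$ and $k$.
\item[(H2)] The functions $r$ and $\rho_i$ are nondecreasing and vanish at $0$. Also, $r(t)>0$ for $t>0$, and $r+\rho_i$ is $1$-Lipschitz.
\item[(H3)] For $0<s\le r(t)$, we have $p_i^-(s)\le p_i^+(s)$. Both values lie in $I_i(t)$ and are known to $a_i$ at its last update before $t$.
\end{itemize}

\begin{lemma}\label{lem:corridor}
Under (H1)--(H3), the rule \eqref{corridor}--\eqref{motion} produces admissible inputs. Suppose moreover that $t>0$ satisfies $r(t)\ge D/2$, and that
\begin{equation}\label{compatible}
y_j^+(t)-y_i^+(t)\le h_i,\qquad y_i^-(t)-y_j^-(t)\le h_i
\end{equation}
for all $i$ and all $j\in S_i$. Then $|z_i(t)|\le1$ for all $i$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~A.
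\end{proof}

\subsection{$\alpha$-consensus within time $T^*$}
The schedule \eqref{scheduleA} and the delays $\psi_i$ are chosen so that \eqref{compatible} holds from time $T^*$ onwards. This gives the first main result.

\begin{theo}\label{thm:A}
For every connected graph and every $X(0)$, Protocol~A achieves $\alpha$-consensus of MAS \eqref{MAS} within time $T^*$, and
\begin{equation}\label{costA}
C_i(T^*)\le n_i\Big(\frac D2+1\Big)+1+\kappa(\hat n_i).
\end{equation}
Consequently, $\gamma$-feasible protocols exist if and only if $\gamma\ge1$.
\end{theo}
\begin{proof}
The proof is given in Appendices~B and~C.
\end{proof}

\section{Optimality of Protocol A}\label{sec:optA}
By Lemma~\ref{lem:infeasible}, the deadline in Theorem~\ref{thm:A} cannot be reduced. We now examine the first and the last term of \eqref{costA}.

\subsection{The leading term}
\begin{theo}\label{thm:optA}
Let $\gamma\ge1$ and $D>0$, and let $\Delta\ge3$ be an integer. Every $\gamma$-feasible protocol $Q$ satisfies
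\begin{equation}\label{lower}
J_Q(D,\Delta)\ge\Big(1-\frac2\Delta\Big)D-\frac1\Delta,
\end{equation}
whereas
\begin{equation}\label{upperA}
J_A(D,\Delta)\le D+4+2\kappa(\Delta).
\end{equation}
For every nondecreasing unbounded $\omega:\mathbb N\to[1,\infty)$, the sequence $(e_k)$ can be chosen so that $\kappa\le\omega$. Moreover, $J^*_\gamma(D,\Delta)\le D+6$.
\end{theo}
\begin{proof}
The bound \eqref{lower} is proved in Appendix~D. To get \eqref{upperA}, sum \eqref{costA} over $i$ and use $\sum_in_i=2|E|$ and $n\le2|E|$. The clock $t/\gamma$ does not change the number of updates made by the deadline.

Given $\omega$, choose $e_1,e_2,\dots$ successively so small that $\omega(d)\ge k+1$ whenever $d>1/e_k$. If $k$ is the largest index with $e_k>1/d$, then $\kappa(d)=k+1\le\omega(d)$. Finally, the choice $e_1\le1/\Delta$ gives $\kappa(\Delta)=1$, and the protocol remains feasible on all graphs.
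\end{proof}
Thus the coefficient of $D$ in \eqref{upperA} is the smallest one that is valid for all degrees. Note that a rapidly decreasing sequence $(e_k)$ saves updates at the price of placing the early ones close together.

\subsection{The dependence on the degrees}
Although $\kappa$ may grow arbitrarily slowly, no single protocol can replace it by a constant when the deadline is below $2T^*$.

\begin{theo}\label{thm:unbounded}
Let $1\le\gamma<2$. Every $\gamma$-feasible protocol $Q$ has $J_Q(D,\infty)=\infty$ for every $D>0$.
\end{theo}
\begin{proof}
The proof is given in Appendix~E.
\end{proof}

\section{Protocol B: For Deadlines of at Least $2T^*$}\label{sec:B}
For the deadlines considered in \cite{SCP}, the term $\kappa$ can be removed, and the agents need not know the degrees of their neighbours.

\subsection{Protocol B}
In the \emph{basic form} of Protocol~B, agent $a_i$ updates at the instants $0,h_i,2h_i,\dots$. It uses \eqref{extrema}--\eqref{motion} with
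\begin{equation}\label{signalsB}
\begin{aligned}
p_i^\pm(s)&:=\tfrac12\big(M_i(s+h_i/2)+m_i(s+h_i/2)\big),\\
r(t)&:=t-\tfrac12\min\{t,1\},\\
\rho_i(t)&:=\tfrac12\big(\min\{t,1\}-\min\{t,h_i\}\big).
\end{aligned}
\end{equation}
The inverse of the function $r$ is $v\mapsto\theta(2v)$, where
\[
\theta(s):=\min\{s,(s+1)/2\}.
\]
For a deadline $\gamma T^*$ with $\gamma\ge2$, Protocol~B is the basic form run on the clock $\theta(2t/\gamma)$.

The jumps of $p_i^\pm$ are at least $h_i$ apart, and $r$ advances by at most $h_i$ between updates. Hence each plan is described by a bounded number of real numbers, independently of $G$ and $D$.

\begin{theo}\label{thm:B}
For every connected graph and every $X(0)$, the basic form of Protocol~B achieves $\alpha$-consensus within time $\theta(D)$. In the original units, this time is $\min\{2T^*,\,T^*+\alpha/(2\beta)\}$.
\end{theo}
\begin{proof}
The proof is given in Appendix~F.
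\end{proof}

\subsection{Optimality of Protocol B}
The second main result solves Problem~\ref{prob}, for unrestricted degrees, up to an additive constant.

\begin{theo}\label{thm:optB}
Let $\gamma\ge2$. Protocol~B is $\gamma$-feasible, and for every connected graph and every $X(0)$ it satisfies
\begin{equation}\label{costB}
C_{MAS}(\gamma T^*)\le n+|E|\min\{2D,\,D+1\}.
\end{equation}
Hence, for every $D>0$,
\[
D\le J^*_\gamma(D,\infty)\le J_B(D,\infty)\le D+3 .
\]
\end{theo}
\begin{proof}
The clock $\theta(2t/\gamma)$ is $1$-Lipschitz, and at $t=\gamma D/2$ it reads $\theta(D)$. Feasibility follows from Theorem~\ref{thm:B}. Also, $C_i(\gamma T^*)=1+\lfloor n_i\theta(D)\rfloor$. Summing over $i$ gives \eqref{costB}, and $n\le2|E|$ gives the bound $D+3$. The lower bound follows from \eqref{lower} as $\Delta\to\infty$.
\end{proof}

The time $\theta(D)$ is exactly optimal among protocols whose inter-update durations are at least $h_i$. It is enough to impose this restriction on the agents of degree one.

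\begin{theo}\label{thm:dwell}
Let $Q$ be a protocol in which agents of degree one have no update instant in $(0,1)$. Let $D>0$. If $Q$ achieves $\alpha$-consensus within time $T$ for all connected graphs and all initial conditions of spread $D$, then $T\ge\theta(D)$.
\end{theo}
\begin{proof}
The proof is given in Appendix~G.
\end{proof}

\begin{remark}
Inputs that are constant between updates cost only an additive delay. Run the basic form on virtual states $\xi_i$, with $\xi_i(0)=x_i(0)$. Every nonnegative integer is an update instant of every agent. Keep $x_i$ at rest on $[0,1]$, and on $[k,k+1]$, $k\ge1$, move it at constant speed from $\xi_i(k-1)$ to $\xi_i(k)$. The constraints $|z_i|\le1$ are convex. Hence $\alpha$-consensus holds within time $\lceil\theta(D)\rceil+1\le T^*+5/2$, after at most $n+|E|(D+5)$ updates.
\end{remark}

\section{Numerical Comparison}\label{sec:numerical}
We need two facts about Protocol~I. Once $|z_i|\le1$, this inequality persists, and $a_i$ then updates with period $h_i$. Before that, $a_i$ moves at unit speed in a fixed direction. Both facts hold for all admissible inputs of the neighbours \cite[(7)--(10), Lemmas~7, 11 and~12]{SCP}. Protocol~II has the same cost as Protocol~I \cite[Thm.~17]{SCP}.

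\begin{example}\label{ex:cycle}
On a cycle with $n$ nodes, let one agent start at $D$ and the others at $0$. Then $n-3$ agents have $z_i(0)=0$. Protocols~I and~II therefore make at least $(n-3)(1+\lfloor2D\rfloor)$ updates by the deadline. Letting $n\to\infty$ shows that their worst-case cost per edge exceeds $2D$. Protocol~B makes at most $n(D+2)$ updates. For $n=12$ and $D=10$, the two bounds are $189$ and $144$.
\end{example}

\begin{remark}
The optimality proof in \cite{SCP} rests on its Lemma~6, which says that a feasible protocol must never let $z_i$ leave $[-1,1]$ after entering it. However, an agent that has seen distant states knows that the deadline is still far away. This saves updates even with the messages and the constant inputs of \cite{SCP}.

Change Protocol~I only as follows: an agent with exactly two neighbours, which start at $x_i(0)+1$ and $x_i(0)-1$, rests without updating until $t=1$. All states still remain in $[x^{min},x^{max}]$, because no move passes the sampled average of the neighbours. At $t=1$ the resting agent is within $D-1$ of both ends of this interval. By the two facts above, every agent therefore still meets the deadline $D=2T^*$. On the path with $X(0)=[-1,0,1]$, the trajectories are unchanged and the update of the middle agent at $t=1/2$ is saved.
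\end{remark}

Table~\ref{tab} treats the instance of \cite[Sec.~VII]{SCP}. It is a tree with degrees $1,1,3,3,1,1$, with $\alpha=0.6$, $\beta=1$ and $X(0)=[7,2,4,3,1,5]$. Thus $D=10$ and $T^*=3$~s. The first row is quoted from \cite{SCP}. The other rows are exact counts from our schedules, with $e_k=2^{-k}$ in Protocol~A.

\begin{table}[h]
\centering
\caption{Update instants up to the guaranteed deadline}\label{tab}
\begin{tabular}{lccc}
\toprule
Protocol & Deadline & $C_1,\dots,C_6$ & $C_{MAS}$\\
\midrule
I \cite{SCP} & $6$ s & $8,9,30,30,9,9$ & $95$\\
A & $3$ s & $8,8,20,20,8,8$ & $72$\\
B & $6$ s & $6,6,17,17,6,6$ & $58$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}
Discrete asynchronous communication suffices to achieve $\alpha$-consensus within the time $T^*$ on every connected graph (Theorem~\ref{thm:A}). Among deterministic protocols without labels, the least worst-case cost per edge over all graphs lies in $[D,D+3]$ for $\gamma\ge2$ (Theorem~\ref{thm:optB}). For $1\le\gamma<2$ it is infinite, but only through an arbitrarily slow dependence on the degrees (Theorems~\ref{thm:optA} and~\ref{thm:unbounded}).

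These are worst-case statements, and we do not claim optimality on each individual instance. For a fixed degree bound $\Delta$, the coefficient of $D$ is determined only up to the factor $1-2/\Delta$. It also remains to be seen how much can be saved with labels, randomization, or agents that wake up on receiving a message.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:corridor}}
\emph{1) Admissibility.} Fix an interval $(t_i^k,t_i^{k+1}]$. On it, $I_i$ and $\delta:=\delta_i$ are constant. Let $p$ be either of $p_i^\pm$, and for $0<v\le r(t_i^{k+1})$ put
\[
F(v):=\frac1{\max\{v,\delta\}}\int_0^v\big(p(s)-x_i(0)\big)\,ds .
\]
The function $F$ is continuous and piecewise smooth. For $v<\delta$, its derivative is $(p(v)-x_i(0))/\delta$. For $v>\delta$, it is $\big(p(v)-\frac1v\int_0^vp\big)/v$. By (H3), each numerator is a difference of two points of $I_i$. Hence $|F'|\le1$.

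By (H2), $y_i^\pm$ are then $1$-Lipschitz on the interval. A median of $1$-Lipschitz functions is $1$-Lipschitz, so the same holds for $q_i$ and $x_i$. Finally, \eqref{motion} gives $|x_i(t)-x_i(t_i^k)|\le t-t_i^k$. Thus $x_i$ is $1$-Lipschitz on $[0,\infty)$. By (H3), the plan can be computed at $t_i^k$.

\emph{2) The corridor at time $t$ can be reached.} Let $t>0$ satisfy $r(t)\ge D/2$. We claim that for $0<s\le t$,
\begin{equation}\label{cone}
|y_i^\pm(t)-x_i(0)|\le t,\qquad |y_i^\pm(t)-y_i^\pm(s)|\le t-s .
\end{equation}
Fix a sign and write $p=p_i^\pm$ and $\bar y=y_i^\pm\mp\rho_i$. Since $\delta_i(t)\le r(t)$, the number $\bar y(t)$ is the mean of $p$ over $(0,r(t)]$. It lies in $I_i(t)$. Hence $|y_i^\pm(t)-x_i(0)|\le r(t)+\rho_i(t)\le t$.

The number $\bar y(s)$ is a weighted mean of $x_i(0)$ and the values of $p$ on $(0,r(s)]$. The density of the weight on that interval is $1/\max\{r(s),\delta_i(s)\}\ge1/r(t)$. Therefore both $\bar y(s)$ and $\bar y(t)$ have the form
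\[
\frac1{r(t)}\int_0^{r(s)}p+\Big(1-\frac{r(s)}{r(t)}\Big)\zeta,\qquad\zeta\in I_i(t).
\]
The length of $I_i(t)$ is at most $r(t)$, so $|\bar y(t)-\bar y(s)|\le r(t)-r(s)$. Adding $\rho_i(t)-\rho_i(s)$ and using (H2) proves \eqref{cone}.

\emph{3) A comparison principle.} Let $c\in\mathbb R$ satisfy
\begin{equation}\label{compare}
x_i(0)\ge c-t,\qquad q_i(s)\ge c-(t-s)\quad\forall s\in(0,t].
\end{equation}
By \eqref{motion}, $x_i(s)\ge\min\{q_i(s),\,x_i(t_i^k)+s-t_i^k\}$ on $(t_i^k,t_i^{k+1}]$. Induction on $k$ gives $x_i(s)\ge c-(t-s)$ for $s\le t$. In particular, $x_i(t)\ge c$. The mirror statement holds for upper bounds.

By (H3) and $\rho_i\ge0$, we have $y_i^-\le q_i\le y_i^+$. By \eqref{cone}, the principle applies with $c=y_i^-(t)$, and its mirror with $c=y_i^+(t)$. Hence, for all $i$,
\begin{equation}\label{inside}
y_i^-(t)\le x_i(t)\le y_i^+(t).
\end{equation}

\emph{4) The local disagreement.} Now take
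\[
c:=\frac1{n_i}\sum_{j\in S_i}x_j(t)-h_i .
\]
By \eqref{inside} and \eqref{compatible}, $c\le y_i^+(t)$. Then \eqref{cone} gives $x_i(0)\ge c-t$ and $y_i^+(s)\ge c-(t-s)$. For $s\in(t_i^k,t_i^{k+1}]$ with $s\le t$, the speed bound and (H1) give
\[
w_i^k\ge c+h_i-(t-t_i^k)\ge c-(t-s).
\]
Since $q_i(s)\ge\min\{w_i^k,y_i^+(s)\}$, condition \eqref{compare} holds. So $x_i(t)\ge c$, which says that $z_i(t)\ge-1$. The mirror argument, with the second inequality in \eqref{compatible}, gives $z_i(t)\le1$. \hfill$\square$

\subsection*{B. Intermediate results for the proof of Theorem~\ref{thm:A}}
By \eqref{extrema}, $M_i$ is nondecreasing and $m_i$ is nonincreasing. If $j\in S_i$ and $a_i$ has an update instant in $[s,s')$, where $s\ge0$, then
\begin{equation}\label{relay}
M_j(s)\le M_i(s'),\qquad m_i(s')\le m_j(s).
\end{equation}
Under (H1), this applies with $s'=s+h_i$. Moreover, $M_i(s')\ge x_j(0)$ for $s'>0$, and $m_j\le x_j(0)$. Hence, for all $s,s'>0$,
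\begin{equation}\label{ranges}
\begin{aligned}
M_j(s)-M_i(s')&\le x^{max}-x_j(0),\\
m_j(s)-m_i(s')&\le x_j(0)-x^{min}.
\end{aligned}
\end{equation}
The two right-hand sides add up to $D$.

The next lemma is the usual telescoping estimate for time averages.
\begin{lemma}\label{lem:shift}
Let $\ell,v>0$, and let $f,g$ be step functions on $(0,v]$ with $f(s)-g(s')\le K$ for all $s,s'$. Suppose that $f(s)\le g(s+\ell)$ for all $0<s\le v-\ell$, or that $f(s+\ell)\le g(s)$ for all such $s$. Then $\int_0^v(f-g)\le K\min\{\ell,v\}$.
\end{lemma}
\begin{proof}
The case $\ell\ge v$ is immediate. Let $\ell<v$. The integral is at most $\int_{v-\ell}^vf-\int_0^\ell g$ under the first hypothesis, and at most $\int_0^\ell f-\int_{v-\ell}^vg$ under the second. Each of these is at most $K\ell$.
\end{proof}

\begin{lemma}\label{lem:delay}
Under Protocol~A, for all $j\in S_i$ and $s>0$,
\[
m_j\big(\psi_j(s+h_i)\big)\le m_i\big(\psi_i(s)\big).
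\]
\end{lemma}
\begin{proof}
Put $\sigma=s+h_i$, so that $\psi_i(s)\le\Phi(\sigma)$. By \eqref{relay} with $i$ and $j$ exchanged, it suffices to find an update instant of $a_j$ in $[\Phi(\sigma),\psi_j(\sigma))$.

\emph{Case 1: $\psi_j(\sigma)=\Phi(\sigma+h_j)$.} The interval $[\sigma,\sigma+h_j)$ contains a multiple $kh_j$. The instant $\Phi(kh_j)$ is as required.

\emph{Case 2: $\psi_j(\sigma)=\sigma<\Phi(\sigma+h_j)$.} Then $\sigma<\Phi(\sigma+1)$, which forces $\sigma<1$. Choose $k\ge1$ with $e_k<\sigma\le e_{k-1}$. Since $e_{k-1}>h_i\ge1/\hat n_j$, we have $k\le\kappa(\hat n_j)$. So $e_k$ is an update instant of $a_j$, and $\Phi(\sigma)\le\Phi(e_{k-1})=e_k<\sigma$.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:A}}
Property (H1) holds because $\Phi$ is $1$-Lipschitz, and (H2) is clear. Property (H3) follows from $\psi_i(s)\le s$ and the monotonicity of $M_i$ and $m_i$.

Let $t>0$ with $t\ge D/2$, and let $j\in S_i$. By \eqref{corridor} and \eqref{signalsA},
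\begin{multline*}
2t\big(y_j^+(t)-y_i^+(t)\big)=\int_0^t(M_j-M_i)\\
+\int_0^t(m_j\circ\psi_j-m_i\circ\psi_i).
\end{multline*}
Apply Lemma~\ref{lem:shift} with $\ell=h_i$ to both integrals. Its first hypothesis holds for the first integral by \eqref{relay}. Its second hypothesis holds for the second integral by Lemma~\ref{lem:delay}. With the constants from \eqref{ranges}, the sum is at most $h_iD\le2th_i$. This is the first inequality in \eqref{compatible}.

Replacing $X(0)$ by $-X(0)$ keeps the schedule and turns $y_i^+$ into $-y_i^-$. This gives the second inequality. Lemma~\ref{lem:corridor} now yields $|z_i(t)|\le1$. The remaining case $t=D=0$ is trivial.

If $\Phi(kh_i)\le D/2$, then $kh_i\le D/2+1$. Together with \eqref{scheduleA}, this proves \eqref{costA}. The last assertion follows from Lemma~\ref{lem:infeasible} and the use of the clock $t/\gamma$. \hfill$\square$

\subsection*{D. Proof of the lower bound \eqref{lower}}
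Put $T=\gamma D/2$. All graphs in this proof are $\Delta$-regular.

\emph{1) Constant runs.} Suppose that all agents start at $b$. By induction on the updates, they all read the same data and make the same choices. They therefore share update instants $0=\tau_1<\tau_2<\cdots$ and a trajectory $\phi_b$, and these do not depend on the graph. Let $K_b$ be the number of these instants in $[0,T]$.

Now consider an arbitrary run. We claim that if all agents within distance $k$ of $a_i$ start at $b$, then the first $k$ updates of $a_i$, including all choices made at them, are those of the constant run. For $k=1$ this is clear. Suppose it holds for $k$, and let all agents within distance $k+1$ start at $b$. Then $a_i$ and its neighbours all make the first $k$ updates of the constant run, and all choose $\tau_{k+1}$ as the next instant. At $\tau_{k+1}$, agent $a_i$ reads only current states and strictly earlier messages. These agree with the constant run, which proves the claim.

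In particular, if $k\ge K_b$, then $x_i(T)=\phi_b(T)$ and $C_i(T)=K_b$.

\emph{2) The instance.} Let $\varepsilon>0$. Since $|\phi_b(T)-b|\le T$, for every $N$ we have
\[
\sum_{l=0}^{N-1}\big(\phi_{(l+1)D}(T)-\phi_{lD}(T)\big)\ge ND-2T .
\]
Taking $N$ large, we find $b,c$ with $|b-c|=D$ and $|\phi_b(T)-\phi_c(T)|\ge D-\varepsilon$. Name them so that $K_b\le K_c=:K$, and put $R=2K+1$.

Finite $\Delta$-regular graphs of arbitrarily large girth exist \cite{ES}. Passing to a component, we obtain connected ones of girth greater than $2R+1$ with $n$ arbitrarily large. Fix a node $o$ in such a graph. Start the agents within distance $K$ of $o$ at $b$, and all others at $c$. By part 1, $x_o(T)=\phi_b(T)$. Every agent at distance at least $R$ from $o$ has state $\phi_c(T)$ and cost $K$ at time $T$.

\emph{3) The constraint.} Let $\mu_l$ be the mean of $x_i(T)$ over the nodes at distance $l$ from $o$, and let $g_l=\mu_{l+1}-\mu_l$. The ball of radius $R$ around $o$ is a tree. Averaging $|z_i(T)|\le1$ over each sphere gives
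\[
\Delta|g_0|\le1,\qquad|(\Delta-1)g_l-g_{l-1}|\le1\quad(1\le l<R).
\]
By induction, $|g_l|\le1/(\Delta-2)$ for $l<R$. Hence
\[
D-\varepsilon\le|\mu_R-\mu_0|\le\frac{2K+1}{\Delta-2}.
\]
The number of nodes at distance less than $R$ from $o$ does not depend on $n$, and $|E|=n\Delta/2$. Letting $n\to\infty$, we get
\[
J_Q(D,\Delta)\ge\frac{2K}\Delta\ge\frac{(\Delta-2)(D-\varepsilon)-1}{\Delta}.
\]
Let $\varepsilon\to0$. \hfill$\square$

\subsection*{E. Proof of Theorem~\ref{thm:unbounded}}
Fix an integer $K\ge1$. We build a graph whose many leaves must update on $K$ separate time scales.

\emph{1) The graph.} Consider an agent such that it and all its neighbours have initial state $0$ and degree $2N$. Its second update instant depends only on $N$. Call it $s(N)\in(0,\infty]$. Put $\lambda=17/(1-\gamma/2)$. Starting from $N_0=1$, choose integers $N_0<N_1<\dots<N_K$ such that, for $k\ge1$,
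\begin{equation}\label{scales}
T_k:=\frac{\gamma\lambda}{2N_k}<\min\Big\{\frac{\gamma D}2,\,s(N_0),\dots,s(N_{k-1})\Big\}.
\end{equation}

For $k=0,\dots,K$, take disjoint sets $V_k^0,\dots,V_k^4$ of $N_k$ nodes each. Take one further set $H$ of $N_K$ nodes, and write $V_k^5:=H$ for every $k$. For $0\le l\le4$, join every node of $V_k^l$ to every node of $V_k^{l+1}$. Let $W$ be the set of all these nodes. Finally, attach $N'$ leaves to each node of $H$. Choose $N'\ge|W|$ so large that the leaves account for at least half of the edges.

\emph{2) The runs.} In the \emph{reference run}, all agents start at $0$. By symmetry, the leaves share their update instants and a trajectory $\chi$. In the run $(k,b)$, the agents of $V_k^0$ start at $b$ and all others at $0$.

In the run $(k,b)$, the agents of $V_k^2$ make the same first update as in the reference run, and no other update before $s(N_k)$. They separate $V_k^0\cup V_k^1$ from the rest of the graph. By induction over the updates in chronological order, every update made before $s(N_k)$ by an agent outside $V_k^0\cup V_k^1$ is the same as in the reference run.

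\emph{3) Each scale forces an update.} Let $1\le k\le K$. We claim that in the reference run the leaves have an update instant $\tau$ with $s(N_k)\le\tau\le T_k$. Suppose not. By part 2, the leaves then follow $\chi$ on $[0,T_k]$ in every run $(k,b)$. Choose $b=\pm\lambda/N_k$ with $|b-\chi(T_k)|\ge\lambda/N_k$. The deadline of this run is $T_k$, so $|z_i(T_k)|\le1$ for all $i$.

Let $\mu_l$ be the mean state on $V_k^l$ at time $T_k$. When $z_i$ is summed over a set of nodes, only the edges leaving the set contribute. Summing over $V_k^0\cup\dots\cup V_k^l$ gives
\[
N_k^2\,|\mu_l-\mu_{l+1}|\le(l+1)N_k\qquad(0\le l\le4).
\]
Summing over $W$ gives $N_KN'|\mu_5-\chi(T_k)|\le|W|$. Together, these imply $|\mu_0-\chi(T_k)|\le16/N_k$. On the other hand, the speed bound gives
\[
|\mu_0-\chi(T_k)|\ge\frac\lambda{N_k}-T_k=\frac{17}{N_k}.
\]
This contradiction proves the claim.

\emph{4) The cost.} By \eqref{scales}, the $K$ instants found in part 3 are distinct, and they precede both $s(N_0)$ and $\gamma D/2$. By part 2, they also occur in the run $(0,D)$, which has spread $D$. Hence $J_Q(D,\infty)\ge K/2$. Since $K$ is arbitrary, the theorem follows. \hfill$\square$

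\subsection*{F. Proof of Theorem~\ref{thm:B}}
Property (H1) is clear. The sum $r(t)+\rho_i(t)$ equals $t-\frac12\min\{t,h_i\}$, and $\rho_i$ is nondecreasing because $h_i\le1$. This gives (H2). For $s\le r(t)$ we have $s+h_i/2\le\max\{t,h_i\}$. Since $M_i$ and $m_i$ are constant on $(0,h_i]$, (H3) follows.

Let $t>0$ with $t\ge\theta(D)$, so that $v:=r(t)\ge D/2$. Then $y_i^\pm(t)=\bar y_i\pm\rho_i(t)$, where $\bar y_i=\frac1v\int_0^vp_i^+$. Let $j\in S_i$ and $\ell=(h_i+h_j)/2$. By \eqref{relay}, for $s>0$,
\begin{align*}
M_j(s+h_j/2)&\le M_i(s+\ell+h_i/2),\\
m_j(s+\ell+h_j/2)&\le m_i(s+h_i/2).
\end{align*}
Lemma~\ref{lem:shift} and \eqref{ranges} give $2v(\bar y_j-\bar y_i)\le D\min\{\ell,v\}$. The same holds with $i$ and $j$ exchanged. Hence $|\bar y_j-\bar y_i|\le\min\{\ell,v\}$.

Put $\eta_i=\min\{t,h_i\}$. If $t\ge\max\{h_i,h_j\}$, then $\ell=(\eta_i+\eta_j)/2$. Otherwise $t<1$ and one of $\eta_i,\eta_j$ equals $t$, so $v=t/2\le(\eta_i+\eta_j)/2$. In both cases,
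\[
|\bar y_j-\bar y_i|\le\frac{\eta_i+\eta_j}2,\qquad\rho_j(t)-\rho_i(t)=\frac{\eta_i-\eta_j}2 .
\]
Each left-hand side in \eqref{compatible} is at most the sum of these two quantities, which is at most $\eta_i\le h_i$. Lemma~\ref{lem:corridor} gives $|z_i(t)|\le1$. The case $t=D=0$ is trivial. \hfill$\square$

\subsection*{G. Proof of Theorem~\ref{thm:dwell}}
Take a tree in which the root has $N$ children and each child has $N$ leaves. Start the root at $b=\pm D$ and all other agents at $0$. On $[0,1]$, the leaves follow a common trajectory $\chi$ that does not depend on $b$. Choose the sign so that $|b-\chi(\min\{T,1\})|\ge D$.

Let $\mu_0,\mu_1,\mu_2$ be the mean states of the three levels at time $T$. The bounds on $z_i(T)$ at the root and its children give
\[
N|\mu_0-\mu_1|\le1,\qquad|N(\mu_1-\mu_2)+\mu_1-\mu_0|\le1 .
\]
Hence $|\mu_0-\mu_2|\le3/N$. The root has moved by at most $T$. After time $\min\{T,1\}$, the leaves have moved by at most $\max\{T-1,0\}$. Therefore
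\[
D\le\max\{T,\,2T-1\}+3/N .
\]
Letting $N\to\infty$ gives $T\ge\theta(D)$. \hfill$\square$

\end{document}
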